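# Logarithmic Mixing and Rate-Optimal Weight Estimation for Balanced Gaussian Threshold Networks at Every Positive Noise Level

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies large networks of agents that exchange binary signals and update synchronously by a noisy threshold rule. Neither inputs nor quantizers can be designed, so weight estimation depends on how fast the observations mix. We consider $n$ agents with independent centered Gaussian weights of variance proportional to $1/n$, Gaussian disturbances of any fixed positive variance, and thresholds that treat the two signals symmetrically. It is shown that, with probability tending to one, the mixing time from the worst initial state is of order exactly $\log n$. As a consequence, a projected stochastic approximation algorithm estimates the weights of every agent with mean square error $O(n/t)$ after $t\ge n\log^2n$ observations. Up to a constant factor, this is the Cramér–Rao bound for freely designed binary inputs.**

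## I. INTRODUCTION

Many networked systems reveal one bit per agent and time step: a gene is expressed or silent, a neuron fires or rests, a person agrees or disagrees. Identification with binary sensors [1], [2] usually obtains excitation from suitable external inputs or quantizers. [3] introduces a network model in which the binary outputs are the only inputs. It shows that they form an ergodic Markov chain, and builds a consistent stochastic approximation (SA) estimator on the stationary distribution. [4] adds a convergence rate for a fixed network.

These results do not say what happens in a large network. The chain has $2^n$ states, and ergodicity alone allows it to stay in a metastable set for an exponentially long time. During that time some agents may never switch, and their weights cannot be learned.

With independent Gaussian weights, the model is a synchronous, fully asymmetric version of the Sherrington–Kirkpatrick model. [5] predicts from mean-field theory and simulations that fully asymmetric Ising systems remain ergodic at all temperatures. [6] and [7] prove mean-field limits for related diffusions on bounded time intervals. Such limits control neither the stationary distribution nor initial states chosen after seeing the weights. The distinction matters. For symmetric weights, Glauber dynamics mixes rapidly at high temperature [8], [9], but rare states make it exponentially slow at low temperature [10]. Those analyses use reversibility and an explicit Gibbs measure, and neither is available here.

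This paper makes two contributions, both for Gaussian weights, Gaussian disturbances and balanced thresholds. First, we prove that the worst-case mixing time has the optimal order $\log n$ at every fixed positive noise level. Second, we deduce that passive observation from any initial state estimates the weights as accurately as designed inputs would, up to a constant factor, once $t\ge n\log^2n$.

The proof runs many copies of the chain from a common state and resamples the weight matrix along the directions they visit. It uses the Gaussian conditioning technique of [11], the entropy form of Gaussian hypercontractivity [12], [13], and the soft covering argument of [14]. The standard concentration and large deviation tools are taken from [15]–[18].

Section II collects notations and Section III states the problem. Section IV presents the mixing theorem and the three lemmas behind it. Section V treats estimation, and Section VI concludes. All proofs are in the Appendix.

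## II. NOTATIONS

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $A_i$ for the $i$-th row of $A$. The standard Gaussian law on $\mathbb R^n$ is $\gamma$, the standard normal distribution function is $\Phi$, and $\phi=2\Phi-1$. Scalar functions act on vectors entrywise.

Total variation distance, relative entropy, entropy and mutual information are denoted by TV, KL, $H$ and $I$. The symbol $\mathrm{KL}(U|V\,\|\,\lambda)$ is the expected relative entropy of the conditional law of $U$ given $V$ with respect to $\lambda$, which may depend on $V$. We often use
$$\mathbb E_\nu f\le \mathrm{KL}(\nu\|\mu)+\log \mathbb E_\mu e^f,\qquad \mathbb E_\nu\log_+\frac{d\nu}{d\mu}\le \mathrm{KL}(\nu\|\mu)+1. \tag{1}$$

Throughout, $n$ is large. The positive constants $C,c$ depend only on the parameter $\beta$ below, unless indicated otherwise. "With high probability" (w.h.p.) means with probability tending to one over the weight matrix.

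## III. PROBLEM FORMULATION

The observations $S_t\in\{0,1\}^n$ of the model in [3] follow
$$S_{t,i}=\mathbb I\,[A_iS_{t-1}+D_{t,i}>c_i],\qquad 1\le i\le n,\quad t\ge1. \tag{2}$$

**Assumption 1.** The $D_{t,i}$ are i.i.d. standard normal, independent of $A$ and $S_0$.

**Assumption 2.** $A=2\beta J$, where $\beta>0$ is fixed and $J$ has i.i.d. $N(0,1/n)$ entries. The thresholds are balanced: $c_i=A_i\mathbf 1/2$.

Balanced thresholds make the dynamics invariant under exchanging the two signals. The parameter $\beta$ is the signal-to-noise ratio, and it may be arbitrarily large.

Put $x_t=2S_t-\mathbf 1$, $\sigma=(1+\beta^2)^{-1/2}$ and $\alpha=\beta\sigma$. Then (2) becomes
$$x_t=\operatorname{sgn}Y_t,\qquad Y_t=\alpha Jx_{t-1}+\sigma D_t,\qquad \alpha^2+\sigma^2=1. \tag{3}$$
Given $J$, this chain has a positive transition matrix $P=P_J$ and a unique stationary distribution $\pi$. Our aims are to determine the order of
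$$t_{\rm mix}=\min\{t:\ \max_x\mathrm{TV}(P^t(x,\cdot),\pi)\le1/4\},$$
and to estimate $A$ from one trajectory.

## IV. THE MODEL AND ITS MIXING TIME

### A. STOCHASTIC STABILITY

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. For every $\beta>0$, w.h.p.
$$c\log n\le t_{\rm mix}\le C\log n.$$

**Remark 1.** The upper bound holds for all $2^n$ initial states at once. It cannot follow from a bound on $\|A\|$ alone. For $A=\lambda\mathbf 1\mathbf 1^T/n$ with balanced thresholds and large $\lambda$, a near consensus persists for an exponentially long time.

### B. THREE STAGES OF FORGETTING

Let $\mu_k=\mu_k^J$ be the law of $x_k$ when $x_0$ is uniform. Define
$$d_k(x)=\mathrm{KL}\big(P^{k+1}(x,\cdot)\,\|\,\mu_k\big),\qquad \bar P_k=\frac1k\sum_{t=k}^{2k-1}P^t.$$
By data processing, $d_{k+1}\le d_k\le n\log2$. By convexity, $\mathrm{KL}(\nu P^{k+1}\|\mu_k)\le\nu d_k$ for every law $\nu$.

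The Appendix fixes a constant $\rho=\rho(\beta)\in[0.9,1)$. Let $\kappa$ be the least integer with $\rho^\kappa\le n^{-4}$, so that $\kappa=O(\log n)$. Assumptions 1 and 2 are in force in all lemmas.

The first lemma reduces the relative entropy from order $n$ to $o(n)$.

**Lemma 1.** W.h.p., $\max_x\bar P_\kappa d_{2\kappa}(x)=o(n)$.

The second gains a large factor $R$ in a short time.

**Lemma 2.** There is $c_0>0$ such that the following holds w.h.p. Let the integers $0\le j\le2\kappa$, $1\le k\le\kappa$, $R\ge1$ and $\ell\ge5\log n$ satisfy
$$n\rho^k\le\ell/R,\qquad R\ell+R^3\kappa^2\le c_0n.$$
Then every law $\nu\le e^\ell\mu_j$ satisfies $\nu\bar P_kd_{2k}\le C(\ell/R+R\kappa)$.

The error in Lemma 2 is at least of order $\log n$, which still permits metastable sets. The third lemma excludes them. Let $\delta>0$ be a small absolute constant and $m=\lceil n^\delta\rceil$. For independent samples $y_1,\dots,y_m\sim\nu P^{2\kappa}$ and $y_{m+1},\dots,y_{2m}\sim\nu'P^{2\kappa}$, put
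$$T_K(\nu,\nu')=\mathbb E\ \mathrm{TV}\Big(\frac1m\sum_{i\le m}P^K(y_i,\cdot),\ \frac1m\sum_{i>m}P^K(y_i,\cdot)\Big), \tag{4}$$
where $J$ is held fixed.

**Lemma 3.** There are deterministic numbers $c_K=c_K(n)$ such that w.h.p. $T_K(\nu,\nu')=c_K+o(1)$. This holds uniformly over $1\le K\le\log^2n$ and all laws $\nu,\nu'$ whose relative entropies with respect to $\mu_{2\kappa}$ are at most $n^{2\delta}$.

Thus two groups of runs from different such laws are no easier to distinguish than two groups from the same law.

## V. THE IDENTIFICATION ALGORITHM

Let $z_t=(x_t^T\ 1)^T$ and $\theta^{(i)}=(A_i/2,\ A_i\mathbf 1/2-c_i)^T$. The conditional mean of $x_{t+1,i}$ is $\phi(z_t^T\theta^{(i)})$. We use a projected SA recursion of the type in [2]:
$$\theta^{(i)}_{t+1}=\operatorname{Proj}_b\Big(\theta^{(i)}_t+\frac at\,z_t\big(x_{t+1,i}-\phi(z_t^T\theta^{(i)}_t)\big)\Big),\qquad t\ge1, \tag{5}$$
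where $\operatorname{Proj}_b$ projects onto the centered ball of radius $b$.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold. Fix $b\ge2\beta$ and a sufficiently large constant $a\ge a_0(\beta,b)$. W.h.p., for every initial state, every initial estimate, every agent $i$ and every $t\ge n\log^2n$,
$$\mathbb E\big\{|\theta^{(i)}_t-\theta^{(i)}|^2\,\big|\,A\big\}\le C_{a,b}\,n/t.$$

**Remark 2.** One observation with regressor $z$ has Fisher information at most $\frac2\pi zz^T$. Even if the binary regressors could be designed, an unbiased estimator would therefore have mean square error at least $\pi(n+1)/(2t)$. Theorem 2 matches this order.

## VI. CONCLUSION

For Gaussian weights, Gaussian disturbances and balanced thresholds, the binary network mixes in order $\log n$ steps at every fixed positive noise level. Its own fluctuations then provide enough excitation for estimation at the optimal rate. We have not identified the leading constant in the mixing time or proved cutoff. Other thresholds and non-Gaussian weights are also left open.

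## APPENDIX

### A. FORESTS OF TRAJECTORIES

A *forest* has vertices $1,\dots,N$ with states $x_v=\operatorname{sgn}Y_v$. A root has $Y_v=D_v$. Any other vertex has a parent $v^-<v$ and $Y_v=\alpha Jx_{v^-}+\sigma D_v$. We require $v^-$ to be nondecreasing in $v$. Under the law $\mathbb Q$, the matrix $J$ is as in Assumption 2 and the $D_v\sim\gamma$ are independent.

Apply Gram–Schmidt to $x_1,x_2,\dots$ to get orthogonal vectors $e_v$ of length $\sqrt n$, using any fixed rule in degenerate cases. Let $\Pi_v$ project onto $\operatorname{span}(e_u:u<v)$, and put
$$p_v=|\Pi_vx_v|,\qquad g_v=Je_v,\qquad q_{uv}=x_u^Tx_v/n.$$
We call $g_v$ the *field* of $v$ and $q_{uv}$ an *overlap*. Note that $|x_v-e_v|^2\le2p_v^2$.

Each $e_v$ is determined by the disturbances and the earlier fields. Gaussian conditioning [11] therefore shows that all $g_v$ and $D_v$ are i.i.d. with law $\gamma$ under $\mathbb Q$. Given the disturbances and $g_1,\dots,g_v$, the matrix $J$ acts on the orthogonal complement of $e_1,\dots,e_v$ as an independent copy.

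Let $G=(g_1\cdots g_N)$. Then $Jx_v=Ga_v$ for unit vectors $a_v\in\mathbb R^N$ with $a_u^Ta_v=q_{uv}$. For $|a|\le1$ define
$$\Psi_G(a)=\phi\Big(\frac{\alpha Ga}{\sqrt{1-\alpha^2|a|^2}}\Big),\qquad \psi(q)=\frac2\pi\arcsin(\alpha^2q).$$
We have $\frac2\pi\alpha^2|q|\le|\psi(q)|\le\alpha^2|q|$.

Set $q^*_{vv}=1$. For $u\ne v$, set $q^*_{uv}=0$ if either vertex is a root, and $q^*_{uv}=\psi(q^*_{u^-v^-})$ otherwise. Let $\operatorname{age}(v)$ be the distance from $v$ to the nearest ancestor, possibly $v$ itself, that is a child but not a first child. It is infinite if there is none.

**Lemma 4.** Let $N\le\sqrt n$ and $\rho=\max\{0.9,(1+\alpha)/2\}$. The following hold under $\mathbb Q$.

(a) Outside an event of probability $e^{-cn}$, we have $\|G\|\le1.05\sqrt n$ and $|\Psi_G(a)|\le\rho\sqrt n|a|$ for all $|a|\le1$.

(b) For every set $V$ of vertices,
$$\mathbb E\exp\Big\{c\Big(n\wedge\sum_{v\in V}p_v^2\Big)\Big\}\le2\exp\sum_{v\in V}\big(N+n\rho^{\operatorname{age}(v)}\big).$$

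(c) If $N\le n^{1/4}$, then $\max|q_{uv}-q^*_{uv}|\le Cn^{-1/3}$ outside an event of probability $e^{-n^{1/4}}$.

These statements remain true, with the same constants, when $\rho$ is increased.

***Proof:*** (a) The norm bound is standard. For $|a|^2\le0.1$ the second bound follows from $\phi'\le\sqrt{2/\pi}$. For larger $|a|$, the entries of $\Psi_G(a)$ are independent and bounded, with second moment $\psi(|a|^2)\le\alpha^2|a|^2$. Apply Hoeffding's inequality on a net of $e^{O(N)}$ points, and use that $\Psi_G$ is $C\sqrt n$-Lipschitz.

(b) Let $v$ be the first child of $u$. Condition on the vertices before $v$ and the fields before $u$. Then $g_u$ and $D_v$ are still independent standard Gaussians. So $x_v$ has independent entries, with mean
$$\bar x_v=\phi\Big(\frac{\alpha w_u}{\sqrt{1-\alpha^2p_u^2/n}}\Big),\qquad w_u=J\Pi_ux_u. \tag{6}$$
For a root put $\bar x_v=0$. In both cases $\Pi_v$ is already determined. By Hoeffding's lemma, $\zeta_v=|\Pi_v(x_v-\bar x_v)|$ satisfies $\mathbb E e^{\zeta_v^2/4}\le2^{N/2}$ conditionally.

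On the event in (a), $p_v\le\rho p_u+\zeta_v$ for first children, and $p_v=\zeta_v$ for roots. Writing $v_d$ for the $d$-th ancestor, when it exists, we get
$$p_v^2\le2n\rho^{\operatorname{age}(v)}+C\sum_{d<\operatorname{age}(v)}\rho^d\zeta_{v_d}^2.$$
For each $d$, the vertices $v_d$ occurring for different $v$ are distinct. Jensen's inequality over $d$ gives (b). The exceptional event contributes at most one if $c$ is small.

(c) For fixed unit vectors $a,a'$, the products
$$\operatorname{sgn}(\alpha G_ia+\sigma D_{u,i})\,\operatorname{sgn}(\alpha G_ia'+\sigma D_{v,i})$$
are i.i.d. in $i$, with mean $\psi(a^Ta')$. They form a class of VC dimension $O(N)$. The Vapnik–Chervonenkis inequality [16] gives $|q_{uv}-\psi(q_{u^-v^-})|\le n^{-1/3}$ for all distinct non-roots, with the stated probability. Likewise $|q_{uv}|\le n^{-1/3}$ if either is a root. Iterates of $\psi$ enter $[-0.6,0.6]$ in boundedly many steps, and $\psi'\le0.9$ on $[-0.7,0.7]$. The errors therefore add up to $O(n^{-1/3})$. $\square$

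A *star* consists of $R$ branches attached to one vertex, ordered by depth. In a star, $q^*$ vanishes between different depths and lies in $[0,\alpha^{2t}]$ between distinct vertices of depth $t$. In particular, the matrix $(q^*_{uv})$ is at least $\sigma^2I$.

The next lemma allows the starting state to depend on $J$.

**Lemma 5.** Condition on $\|J\|\le3$. Let $x_0$ be a random state such that the laws of $(J,x_0)$ and $(J,x_1)$ are at distance $o(1)$ in total variation. Then the overlaps of any fixed star rooted at $x_0$ converge in probability to $q^*$.

***Proof:*** Write $|v|_n=|v|/\sqrt n$. On the unit ball of this norm define
$$F(v)=\phi\big(\alpha Jv/\sqrt{1-\alpha^2|v|_n^2}\big).$$
This map is $C$-Lipschitz. Also $|F(v)|_n\le r_0<1$, since at least half of the arguments of $\phi$ have modulus at most $5/\sigma$.

*Step 1: few points return.* Take $c$ from Lemma 4(a) and a rational $\tau\in(0,1)$ with $1+2\tau<e^c$. Fix $\eta$ and $k$ with $\rho^k<\eta$. Let $\mathcal E$ be the set of $w$ in the unit ball with
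$$|F^kw|_n\ge\eta,\qquad |F^kw-w|_n\le(1+\tau)\eta.$$
For fixed $w$, Gram–Schmidt on $w,\dots,F^{k-1}w$ gives a field matrix $G$ that is standard Gaussian before the conditioning on $\|J\|$. Moreover, $F^{j+1}w=\Psi_G(a_j)$ with $|a_j|=|F^j w|_n$.

If $w\in\mathcal E$, then $G$ violates Lemma 4(a), and $w$ lies within $(1+\tau)\eta$ of the image of $\Psi_G$. As $\|G\|\le3\sqrt n$, this image is covered by boundedly many balls of radius $\tau\eta$. The law of $G$ does not depend on $w$, so Fubini's theorem gives
$$\mathbb E\operatorname{vol}(\mathcal E)\le C_{k,\eta}\,e^{-cn}(1+2\tau)^n\operatorname{vol}\{|w|_n\le\eta\}.$$
Let $v$ be any random vector, and let $Z$ be uniform on the unit ball, independent of $(J,v)$. The event
$$2\eta<|v|_n<1-\eta,\qquad |F^k(v+\eta Z)-v|_n<\tau\eta \tag{7}$$
forces $v+\eta Z\in\mathcal E$. Hence it has probability $o(1)$.

*Step 2: a limit object.* Attach to $x_0$ an infinite $R$-ary tree of the dynamics, with a distinguished path $x_0,x_1,\dots$. Add independent copies $Z_1,Z_2,\dots$ of $Z$. Close this list under $F$, and under rational linear combinations followed by radial projection to the unit ball. Enumerate it so that each vector follows those it is built from.

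Gram–Schmidt gives fields $g_j$ and represents each listed vector by its coefficients, a point of the unit ball of $\ell^2$. Let $\Xi_n$ be the empirical law, over agents $i$, of the sequence $((g_{j,i})_j,(D_{v,i})_v)$.

For deterministic $x_0$ and unconditioned $J$, these $n$ sequences are i.i.d. standard Gaussian. Apply Sanov's theorem [17] with a union bound over the $2^n$ values of $x_0$. It shows that the laws of $\Xi_n$ are tight, and that every limit $\Xi$ has relative entropy at most $\log2$ with respect to the Gaussian product law.

Pass to a subsequence along which $\Xi_n$ and all coefficients converge jointly in law, and fix a realization of the limit. Almost surely, $\Xi$ is absolutely continuous and the $Z_r$ are orthonormal. The countably many open conditions (7) also fail almost surely, where $\eta$ is rational, $v$ is listed, and $Z=Z_r$ is not used in building $v$.

The closure $\mathcal K$ of the list is the unit ball of a Hilbert space, and $F$ extends to it. The series $W(a)=\sum_ja_jg_j$ converges in $\Xi$-probability. Since inner products pass to the limit, the assignments
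$$F(a)\mapsto\phi\Big(\frac{\alpha W(a)}{\sqrt{1-\alpha^2|a|^2}}\Big),\qquad x_v\mapsto\operatorname{sgn}\big(\alpha W(x_{v^-})+\sigma D_v\big)$$
extend to a linear isometry into $L^2(\Xi)$.

*Step 3: weak limits.* Suppose $b_j\rightharpoonup0$ and $v_j\to\infty$. Then $W(b_j)$ and $D_{v_j}$ are asymptotically Gaussian, with their nominal covariances, and independent of any fixed variable. This holds jointly for finitely many sequences. It is true under the Gaussian product law, hence under $\Xi$.

It follows that $F$ is weakly continuous and that $x_v-F(x_{v^-})\rightharpoonup0$ as $v\to\infty$. Also, for distinct $u,v\to\infty$,
$$x_{u^-},x_{v^-}\rightharpoonup0\quad\Longrightarrow\quad q_{uv}-\psi(q_{u^-v^-})\to0. \tag{8}$$

Now let $a_j\rightharpoonup a$ with $|a_j-a|^2\to d$. Then $F(a_j)$ is asymptotically $\mathbb E\{\operatorname{sgn}(\alpha W(a)+\xi_1+\xi_2)\mid W(a),\xi_1\}$. Here $\xi_1,\xi_2$ are independent centered Gaussians, with $\operatorname{Var}\xi_1=\alpha^2d$ and total variance $1-\alpha^2|a|^2$. The Gaussian maximal correlation inequality shows that $d'=\lim|F(a_j)-F(a)|^2$ satisfies
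$$d'\le\frac{\alpha^2d}{1-\alpha^2|a|^2}\big(1-|F(a)|^2\big).$$
So the ratio $d/(1-\alpha^2|a|^2)$ contracts by $\alpha^2$ at each step. Hence
$$\limsup_j|F^k(a_j)-F^k(a)|\le\alpha^k/\sigma. \tag{9}$$

*Step 4: only zero is recurrent.* Suppose $a\ne0$ and $\liminf_k|F^k(a)-a|=0$. Then $|a|\le r_0$. Choose a small rational $\eta$, a large $k$, and a listed $v$ near $a$ such that
$$2\eta<|v|<1-\eta,\qquad \rho^k<\eta,\qquad |F^k(v)-v|+\alpha^k/\sigma<\tau\eta.$$
Since $v+\eta Z_r\rightharpoonup v$, (9) implies (7) for large $r$. This is a contradiction.

The ball $\mathcal K$ is weakly compact and metrizable, and every limit of the empirical measures of $(x_t)$ is $F$-invariant. The weak and norm topologies have the same Borel sets, so Poincaré recurrence holds in norm. Every such limit is therefore the point mass at zero.

Thus $x_t\rightharpoonup0$ along times of density one, and so do all tree vertices at bounded distance from $x_t$. Iterate (8) back to the common ancestor for vertices of equal depth, and arbitrarily far back for vertices of different depths. This shows that the overlaps of the star at $x_t$ converge to $q^*$ along times of density one. In the limit their law does not depend on $t$, so they equal $q^*$ almost surely. $\square$

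### B. RESAMPLING THE MATRIX

Let $\Gamma_B$ be the law of $(Y_0,\dots,Y_s)$ under (3), with matrix $B$ and $Y_0\sim\gamma$. A *$B$-bridge* to $y$ is a sample from $\Gamma_B$ conditioned on $x_s=y$.

**Lemma 6.** Let $\|J\|,\|B\|\le6$ and $s\ge1$. Let $\tilde x$ be a $B$-bridge to a point with law $\lambda$. Then
$$\mathrm{KL}(\lambda\|\mu_s^J)\le2\,\mathrm{KL}(\lambda\|\mu_s^B)+C\,\mathbb E\Big\{n\wedge\sum_{u<s}|(J-B)\tilde x_u|^2\Big\}+2.$$

***Proof:*** The law $\Gamma$ of the bridge has $\mathrm{KL}(\Gamma\|\Gamma_B)=\mathrm{KL}(\lambda\|\mu_s^B)$. Let $\Gamma'$ use $J$ while the running sum of $|(J-B)x_u|^2$, including the current term, is at most $n$. Afterwards it uses $B$.

Put $b_u=(\alpha/\sigma)(J-B)x_u$ before the switch and $b_u=0$ after it. With $D_{u+1}=(Y_{u+1}-\alpha Bx_u)/\sigma$,
$$\log\frac{d\Gamma_B}{d\Gamma'}=\sum_u\Big(-b_u^TD_{u+1}-\frac12|b_u|^2\Big)+\sum_u|b_u|^2.$$
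The exponential of the first sum has $\Gamma_B$-mean one. By (1),
$$\mathrm{KL}(\Gamma\|\Gamma')\le2\,\mathrm{KL}(\Gamma\|\Gamma_B)+\mathbb E_\Gamma\sum_u|b_u|^2.$$

Split $\lambda=\lambda_0+\lambda_1$ according to whether the switch does not or does occur. Without a switch, the endpoint measure of $\Gamma'$ is at most $\mu_s^J$. Data processing then gives $\sum\lambda_0\log(\lambda_0/\mu_s^J)\le\mathrm{KL}(\Gamma\|\Gamma')+1$. Since $\mu_s^J\ge e^{-Cn}$, the corresponding sum for $\lambda_1$ is at most $Cn$ times the switching probability. Merging the two parts costs at most $\log2$. $\square$

We now set up the resampling. Let $\mathbb P$ be a joint law of $J$ and one path, the *trunk*, with $\|J\|\le3$ and $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\ell$. To the endpoint $x_0$ of the trunk attach a star of independent runs $(x_t^i)_{t\le T}$, $1\le i\le R$, of (3).

Fix a depth $1\le t\le T-2$ and put $s=T-t-1$. Let $\Pi$ project onto the $R$ Gram–Schmidt vectors of depth $t$. With an independent Gaussian matrix $J'$ as in Assumption 2, set
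$$B=J(I-\Pi)+J'\Pi.$$
Let $\mathcal F$ consist of all $Y_v$ in the trunk or at depth at most $t$, and let $\mathcal H=(J,B,\mathcal F)$. Define
$$I_t=I(x_t^1;x_T^1\,|\,J,x_0),\qquad f_t=\frac1R\sum_i\mathbb E\Big\{(p_t^i)^2+\sum_{u>t}|\Pi x_u^i|^2\Big\},$$
where $p_t^i$ is the value of $p_v$ at $x_t^i$. Finally, let $\tilde x^i$ be a $B$-bridge to $x_T^i$, and put $Z_i=\sum_{u<s}|\Pi\tilde x_u^i|^2$.

**Lemma 7.** With $\Delta_t=I_{t+1}-I_t+\ell/R+f_t$,
$$\frac1R\sum_i\mathrm{KL}(x_T^i|B,\mathcal F\,\|\,\mu_s^B)\le C(\ell/R+f_t), \tag{10}$$
$$\frac1R\sum_i\mathrm{KL}(x_T^i|\mathcal H\,\|\,\mu_s^B)\le C\Delta_t, \tag{11}$$
$$\mathbb E\,d_s(x_t^1)\le C\Delta_t+\frac CR\sum_i\mathbb E\{n\wedge Z_i\}+C. \tag{12}$$

***Proof:*** Fix $i$. Let $g$ be the field of $x_t^i$, and write $Y=Y_{t+1}^i$ and $y=x_T^i$. Let $f$ be the $i$-th summand of $Rf_t$, and $\ell_i=\mathrm{KL}(g|B,\mathcal F\,\|\,\gamma)$. Under $\mathbb Q$, the $R$ fields of depth $t$ are i.i.d. and independent of $(B,\mathcal F)$. Superadditivity of relative entropy gives $\sum_i\ell_i\le\ell$.

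Let $\gamma_\alpha$ be the law of two standard Gaussian vectors with correlation $\alpha$. Given $\mathcal H$, the mean of $Y$ is within $Cp_t^i$ of $\alpha g$. The later means differ from those of the $B$-chain by $\alpha(J-J')\Pi x_u^i$. The formula for Gaussian relative entropy gives
$$\mathrm{KL}(g,Y|B,\mathcal F\,\|\,\gamma_\alpha)\le\ell_i+Cf,\qquad \mathrm{KL}\big(y|\mathcal H,Y\,\|\,P_B^s(\operatorname{sgn}Y,\cdot)\big)\le Cf.$$
These imply (10), and also $I(\mathcal H;y\,|\,B,Y)\le Cf$.

Let $L=\mathrm{KL}(g,Y|B,y\,\|\,\gamma_\alpha)$, and let $L_g,L_Y$ be the corresponding quantities for the two marginals. By the chain rule and convexity,
$$L-L_g\le\mathrm{KL}\big(Y|\mathcal H,y\,\|\,N(\alpha g,\sigma^2I)\big)\le I_{t+1}-I_t+Cf,$$
$$L-L_Y\le\mathrm{KL}(g,Y|B\,\|\,\gamma_\alpha)+I(g;y\,|\,B,Y)\le\ell_i+Cf.$$
Gaussian hypercontractivity [12], [13] states that the relative entropies of the marginals of any joint law sum to at most $1+\alpha$ times its relative entropy with respect to $\gamma_\alpha$. Hence $L_g+L_Y\le(1+\alpha)L$, and
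$$(1-\alpha)L\le I_{t+1}-I_t+\ell_i+Cf.$$
Since $I(\mathcal H;y\,|\,B)\le L+Cf$, (11) follows from (10).

For (12), apply Lemma 6 given $\mathcal H$ and $J'$, on the event $\|J'\|\le3$. Its complement has probability at most $e^{-cn}$, and there we use $d_s\le n$. $\square$

***Proof of Lemma 1:*** Condition on $\|J\|\le3$. Let $x^*$ attain the maximum, and draw $x_0$ from $\bar P_\kappa(x^*,\cdot)$. The laws of $(J,x_0)$ and $(J,x_t)$ are at distance at most $t/\kappa$, so Lemma 5 applies. The trunk is a single Gaussian vector conditioned to have sign $x_0$, and we may take $\ell=n$.

Fix integers $M$ and $R$. By Lemma 5, there is a fixed depth $t$ such that $f_t\le n/R$ for all $s\le M$. The entropies $h_s=H(x_s|J,x_0)$ lie in $[0,n]$, and
$$I_{t+1}-I_t=h_{s+1}-h_s+o(n).$$
So some $s\le M$ has $\Delta_t\le n/M+2n/R+o(n)$. It remains to bound the $Z_i$.

Let $\|B\|\le6$, and let a path $\tilde x$ have relative entropy $\epsilon n$ with respect to $\Gamma_B$. Talagrand's transport inequality [15] couples its driving variables to those of a path $x\sim\Gamma_B$, at mean square distance at most $2\epsilon n$.

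A sign can differ only if the corresponding entry of $Y_u$ has modulus at most $\eta$, or moves by more than $\eta$. Thus $r_u=\mathbb E|x_u-\tilde x_u|^2/n$ satisfies
$$r_u\le C\inf_{\eta>0}\big\{\eta+(r_{u-1}+\epsilon)/\eta^2\big\},\qquad r_{-1}=0.$$
Hence $r_u\le\omega_M(\epsilon)$ for $u\le M$, where $\omega_M$ is concave and $\omega_M(0+)=0$.

Apply this first to $\Gamma_B$ conditioned on $v^Tx_u\ge0$, for a unit vector $v$. By symmetry this event has probability at least $1/2$, and $\mathbb E_{\Gamma_B}x_u=0$. It follows that $\mathbb E_{\Gamma_B}(v^Tx_u)^2=o(n)$, uniformly in $v$.

Next apply it to $\tilde x^i$ given $(B,\mathcal F)$, which determines $\Pi$. Its relative entropy is controlled by (10), so
$$\frac1R\sum_i\mathbb EZ_i\le2Mn\,\omega_M(C/R)+o(n).$$
Substitute in (12), and use $\mathbb Ed_{2\kappa}(x_0)\le\mathbb Ed_s(x_t^1)+o(n)$. Let $n$, then $R$, then $M$ tend to infinity. $\square$

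***Proof of Lemma 2:*** Fix admissible $(j,k,R,\ell)$. We first show that every trunk of length $j$, with $\mathbb P\le e^{2\ell}\mathbb Q$ and $\|J\|\le3$, satisfies
$$\frac1k\sum_{t=k}^{2k-1}\mathbb E\,d_{2k}(x_t^1)\le C\varepsilon,\qquad \varepsilon=\ell/R+R\kappa. \tag{13}$$
Take $T=3k+1$, so that $N\le CR\kappa$.

*The branches.* Apply Lemma 4(b) to the vertices of depth at least $k$. The right side is at most $e^{C(\ell+R^2k\kappa)}$. If $c_0$ is small, their sum $\sum p_v^2$ exceeds $n$ with $\mathbb P$-probability at most $e^{-cn}$. So (1) gives
$$\sum_{t\ge k}f_t\le\frac2R\,\mathbb E\sum p_v^2\le Ck\varepsilon. \tag{14}$$

*The bridges.* Fix $t\ge k$. Given $\mathcal H$, draw $R$ independent paths from $\Gamma_B$. Let $Z^{(1)},\dots,Z^{(R)}$ be their values of $\sum_{u<s}|\Pi x_u|^2$.

Under $\mathbb Q$, these paths, followed by the trunk and the star up to depth $t$, form a forest for the Gaussian matrix $B$. Write $\hat p$ for the projection lengths in this new order. By Lemma 4(b), the added paths have $\sum\hat p_v^2\le n/100$ outside an event of probability $e^{-cn}$. Their overlap matrix then has norm at most 2. The original Gram–Schmidt vector of $x_t^i$ projects onto their span with length at most $3\hat p_t^i$. Hence $\sum_rZ^{(r)}\le18\sum_i(\hat p_t^i)^2$, and Lemma 4(b) gives
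$$\mathbb E_{\mathbb Q}\exp\Big\{c\Big(n\wedge\sum_rZ^{(r)}\Big)\Big\}\le e^{CR\varepsilon}.$$

The $Z^{(r)}$ are i.i.d. given $\mathcal H$. Jensen's inequality and $\mathbb P\le e^{2\ell}\mathbb Q$ therefore give
$$\mathbb E_{\mathbb P}\,e^{c(Z^{(1)}\wedge n/R)}\le\big(e^{2\ell+CR\varepsilon}\big)^{1/R}\le e^{C\varepsilon}.$$
For small $c_0$ we also have
$$\mathbb E_{\mathbb P}\big\{e^{c(n\wedge Z^{(1)})/2};\,Z^{(1)}>n/R\big\}\le e^{CR\varepsilon-cn/(2R)}\le1.$$
Given $\mathcal H$, the relative entropy of $\tilde x^i$ with respect to $\Gamma_B$ is that of its endpoint. So (1) and (11) imply
$$\frac1R\sum_i\mathbb E\{n\wedge Z_i\}\le C(\Delta_t+\varepsilon).$$

*The recursion.* By (12), for $k\le t\le T-2$,
$$I_t\le\mathbb E\,d_{T-t-1}(x_t^1)\le C_1(I_{t+1}-I_t+\varepsilon+f_t). \tag{15}$$
The constant $C_1$ does not depend on the choice of $\kappa$. We now fix $\rho$ by increasing it, if necessary, to $C_1/(1+C_1)$. Then $I_t\le\rho I_{t+1}+\varepsilon+f_t$. Since $I_{T-1}\le n$, (14) gives
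$$\sum_{t=k}^{2k}I_t\le C(n\rho^k+k\varepsilon)\le Ck\varepsilon.$$
Together with (15) and $d_{2k}\le d_{T-t-1}$, this proves (13).

Finally, suppose the lemma's bound, with the constant in (13), fails on an event $\mathcal B\subset\{\|J\|\le3\}$ of probability above $e^{-\ell}$. On $\mathcal B$ select a violating law $\nu$ measurably. The trunk law with density
$$\mathbb I_{\mathcal B}\ \frac{\nu(x_j)}{\mathbb Q(\mathcal B)\,\mu_j(x_j)}$$
with respect to $\mathbb Q$ contradicts (13). A union bound over the at most $n^4$ choices of $(j,k,R,\ell)$ completes the proof. $\square$

### C. CONCENTRATION OF DISTANCES

***Proof of Lemma 3:*** Let $\Theta(J;\mathbf y)$ be the distance inside the expectation in (4), for a tuple $\mathbf y$ of $2m$ states. Let $h_r(J;\mathbf y)$ be its expectation after each state is advanced independently by $r$ steps. Let $\mathbf z$ consist of the endpoints of $2m$ independent paths of length $2\kappa$ under $\mathbb Q$. We show, uniformly in $K$, that
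$$h_{2\kappa}(J;\mathbf z)=c_K+o(1)\quad\text{outside an event of probability }e^{-2n^{4\delta}}. \tag{16}$$

This suffices. By Markov's inequality, w.h.p. the exceptional set has $\mu_{2\kappa}^{\otimes2m}$-measure at most $e^{-n^{4\delta}}$ for every $K$. The law $\nu^{\otimes m}\otimes\nu'^{\otimes m}$ has relative entropy $O(n^{3\delta})$, so by (1) it gives that set mass $o(1)$.

Attach to each entry of $\mathbf z$ a star with $R=\lceil n^{7\delta}\rceil$ branches of length $\kappa$, ordering all these vertices by depth. The leaves form $R$ tuples $\mathbf y^1,\dots,\mathbf y^R$. Put
$$U=\frac1R\sum_rh_\kappa(J;\mathbf y^r).$$
Let $\omega$ consist of all disturbances in this forest and the fields of all vertices except the leaves. It is a standard Gaussian vector, and it determines every state in the forest. All forests below have $N\le n^{9\delta}$. The constants in exponents $O(\delta)$ are absolute.

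*Step 1: $U$ is close to $h_{2\kappa}$.* Given $(J,\mathbf z)$, the tuples are i.i.d. Hoeffding's inequality gives $|U-h_{2\kappa}(J;\mathbf z)|\le n^{-\delta}$ outside an event of probability $e^{-n^{5\delta}}$.

*Step 2: $U$ is close to $\mathbb E\{U|\omega\}$.* Continue every branch for $\kappa+K$ further steps. Call the states $x_u^{i,r}$, where $i$ labels the star and $u\ge\kappa$ is the depth. Hold the tuples fixed and perturb $J$ by a matrix $M$. Pinsker's inequality for the path laws gives
$$|U(J+M)-U(J)|^2\le\frac CR\sum_{i,u,r}\mathbb E|Mx_u^{i,r}|^2\le\frac{Cn}R\,\|M\|_F^2\sum_{i,u}\mathbb E\|Q_{i,u}\|.$$
Here $Q_{i,u}$ is the overlap matrix of $(x_u^{i,r})_{r\le R}$, and the expectations are conditional on $(J,\omega)$. Always $\|Q_{i,u}\|\le R$. By Lemma 4(c), $\|Q_{i,u}\|\le2$ outside an event of probability $e^{-n^{1/4}}$.

A Lipschitz function $f$ of standard Gaussian variables satisfies $\|f-\mathbb Ef\|_p\le C\sqrt p\,\big\||\nabla f|\big\|_p$ for $p\ge2$ [18]. Apply this to the part of $\sqrt nJ$ not determined by $\omega$, with $p=3n^{4\delta}$:
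$$\|U-\mathbb E\{U|\omega\}\|_p\le C\sqrt{pm\log^2n/R}=o(1).$$
So $U-\mathbb E\{U|\omega\}=o(1)$ outside an event of probability $e^{-p}$.

*Step 3: $\mathbb E\{U|\omega\}$ is nearly constant.* For a given $r$, extend the forest by continuing only the tuple $\mathbf y^r$ for $\kappa+K$ steps. Call a realization of this extension *regular* if:

- the conclusions of Lemma 4(a) and (c) hold;
- $p_v\le n^{5\delta}$ for every vertex of depth at least $\kappa$;
- each $Y_v$ has at most $Cn^{4/5}$ entries of modulus below $n^{-1/5}$.

Call $\omega$ *good* if, for every $r$, regularity has conditional probability at least $1-1/n$. By Lemma 4, Hoeffding's inequality and Markov's inequality, $\omega$ is good outside an event of probability $e^{-n^{5\delta}}$. We claim that for good $\omega,\omega'$ with $|\omega-\omega'|\le n^{3\delta}$,
$$\mathbb E\{h_\kappa(J;\mathbf y^r)|\omega\}-\mathbb E\{h_\kappa(J;\mathbf y^r)|\omega'\}=o(1), \tag{17}$$
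uniformly.

To see that this proves (16), let $c_K$ be a median of $\mathbb E\{U|\omega\}$. The good points with value at most $c_K$ have probability at least $1/3$, and so do those with value at least $c_K$. By Gaussian concentration [15], all but $e^{-n^{5\delta}}$ of the space lies within $n^{3\delta}$ of both sets. Combine this with (17) and Steps 1 and 2.

*Step 4: proof of (17).* Extend both forests to depth $2\kappa$ using the same new fields and disturbances. Mark the second forest by primes, and let $\mathsf E$ be the matrix with columns $e_v$. With probability $1-o(1)$, both forests satisfy the regularity bounds.

Their overlap matrices are then at least $\sigma^2I/2$ and differ by $n^{-1/3+O(\delta)}$ in norm. The same bound on the difference holds for their Cholesky factors, whose columns are the $a_v$. Hence $|Y_v-Y'_v|\le n^{1/6+O(\delta)}$. Counting sign changes with the third regularity condition gives
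$$|x_v-x'_v|\le Cn^{2/5},\qquad \|\mathsf E-\mathsf E'\|_F\le n^{2/5+O(\delta)}. \tag{18}$$

We next show that the difference between the vectors $w_v$ and $w'_v$ of (6) contracts. Let $v$ be a new vertex with parent $u$. Restricting $G$ and $\mathsf E$ to the columns before $v$, we have $w_v=G\mathsf E^Tx_v/n$. Therefore
$$|w_v-w'_v|\le1.05\,|\Pi_v(x_v-x'_v)|+\frac{1.05}{\sqrt n}\,|(\mathsf E-\mathsf E')^Tx'_v|+n^{-1/2+O(\delta)}. \tag{19}$$

Condition on both forests as in the proof of Lemma 4(b), on the event that the regularity bounds have held so far. The pairs $(x_{v,i},x'_{v,i})$ are independent over $i$. By (6), their means satisfy
$$|\bar x_v|,\ |\bar x'_v|\le n^{O(\delta)},\qquad |\bar x_v-\bar x'_v|\le0.8\,|w_u-w'_u|+n^{-1/2}.$$
By (18), the second term in (19) has conditional second moment at most $n^{-1/5+O(\delta)}$.

The same bound holds for the centered part of $\Pi_v(x_v-x'_v)$. Indeed, the expected number of sign changes is at most $Cn^{4/5}$. Also $(\Pi_v)_{ii}\le CN/n$, since the states have entries $\pm1$ and their overlap matrix is bounded below.

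Chebyshev's inequality and a union bound now give, with probability $1-o(1)$ and for all new vertices,
$$|w_v-w'_v|\le0.9\,|w_u-w'_u|+n^{-1/11}.$$
After $\kappa$ steps the initial difference is negligible. Recall that $Jx_v=w_v+\sqrt{1-p_v^2/n}\,g_v$, and use common fields at depth $2\kappa$ as well. At that depth, $Jx_v$ and its primed counterpart then differ by at most $Cn^{-1/11}$.

Now let $G$ and $\mathsf E$ contain all vertices up to depth $2\kappa$. Complete both matrices with one independent copy $B$ of $J$:
$$J=G\mathsf E^T/n+B(I-\mathsf E\mathsf E^T/n),$$
and likewise for $J'$. Each has its correct conditional law. On $\|B\|\le3$, (18) gives, for every $x$,
$$|(J-J')x|\le Cn^{-1/2}\Big(|(\mathsf E-\mathsf E')^Tx|+n^{-1/10+O(\delta)}\,|\mathsf E^Tx|\Big).$$
Continue the unprimed tuple for $K$ steps under $J$. The second moment estimate above applies to these vertices too. With probability $1-o(1)$, all of them satisfy $|(J-J')x_v|\le n^{-1/11}$.

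Along these $2mK$ transitions, the differences between the Gaussian means of the two systems sum to $o(1)$. Successive maximal couplings make all endpoints agree with probability $1-o(1)$. Hence the two values of $\Theta$ differ by $o(1)$ in expectation, which is (17). $\square$

### D. PROOFS OF THE THEOREMS

***Proof of Theorem 1:*** Work on the event where Lemmas 1–3 hold. Write $\mu=\mu_{2\kappa}$ and $d=d_{2\kappa}$.

*Step 1: the stationary distribution.* Let $\Lambda=\mathrm{KL}(\pi\|\mu)$, so that $\Lambda\le\pi d$. Decompose $\pi=\sum_i\lambda_i\nu_i$ according to the value of $\lceil\log_+(\pi/\mu)\rceil$. On $\|J\|\le3$ there are $O(n)$ values. So $\nu_i\le e^{\ell_i}\mu$ for integers $\ell_i\ge5\log n$ with $\sum_i\lambda_i\ell_i\le\Lambda+C\log n$.

Take $R$ to be a large constant. Use Lemma 2 if $R\ell_i\le c_0n/2$, and Lemma 1 otherwise. In both cases $\nu_i\bar P_\kappa d\le\ell_i/2+C\log n$. Stationarity then gives $\pi d\le\Lambda/2+C\log n$. Hence
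$$\Lambda\le\pi d\le C\log n. \tag{20}$$

*Step 2: an arbitrary initial state $x$.* Lemma 1 gives a time $t\le4\kappa$ with $\mathrm{KL}(P^t(x,\cdot)\|\mu)=o(n)$. By (1), we can discard mass $o(1)$ and renormalize to get a law $\nu\le e^\ell\mu$ with $\ell=o(n)$.

As long as $\ell>n^{2\delta}$, put $s=n/\ell$ and $R=\lfloor(s\wedge n^\delta)^{1/2}\rfloor$. Let $k$ be the least integer with $\rho^k\le s^{-2}$. By Lemma 2, after some number of steps not exceeding $4k$, the relative entropy with respect to $\mu_{2k}$ is at most $C\ell/R$. Discarding mass at most $C/\sqrt R$ leaves a law bounded by $e^{\ell'}\mu_{2k}$, where $\ell'=\lceil\ell/\sqrt R\rceil$.

Each such round takes $O(\log s)$ steps and multiplies $s$ by at least $(s\wedge n^\delta)^{1/5}$. So $\log s$ grows geometrically until $s\ge n^\delta$, and only boundedly many rounds follow. The total time is $O(\log n)$, and the total discarded mass is $o(1)$.

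At most $2\kappa$ further steps turn the reference law into $\mu$. We obtain a time $t_x\le C\log n$ and a law $\nu_x$ such that, uniformly in $x$,
$$\mathrm{TV}(P^{t_x}(x,\cdot),\nu_x)=o(1),\qquad \mathrm{KL}(\nu_x\|\mu)\le n^{2\delta}. \tag{21}$$

*Step 3: some $c_K$ is small.* Let $\mathcal I(K)=I(x_0;x_K)$ for the stationary chain, and put $k'=4\kappa+1$. The function $\mathcal I$ is nonincreasing, and $\mathcal I(k')\le\pi d\le C\log n$. So for each $\epsilon>0$ there is $K\le C_\epsilon\log n$ with
$$\mathcal I(K)-\mathcal I(K+k')\le\epsilon\log m.$$
This difference is the $\pi$-average of
$$\iota(z)=\sum_yP^{k'}(z,y)\,\mathrm{KL}\big(P^K(y,\cdot)\,\|\,P^{K+k'}(z,\cdot)\big).$$
Choose $z$ with $\iota(z)\le3\epsilon\log m$ and $d(z)\le C\log n$. Then $\nu=P^{2\kappa+1}(z,\cdot)$ is admissible in Lemma 3.

We compare each empirical mixture in $T_K(\nu,\nu)$ with $P^{K+k'}(z,\cdot)$, as in [14]. Split the likelihood ratio $P^K(y,\cdot)/P^{K+k'}(z,\cdot)$ at $\sqrt m$. The lower part contributes at most $m^{-1/4}$ to the expected distance, by its variance. The upper part contributes at most $C(\iota(z)+1)/\log m$, by (1). Thus
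$$c_K=T_K(\nu,\nu)+o(1)\le C\epsilon+o(1).$$

*Step 4: the upper bound.* By convexity, (20), (21) and Lemma 3,
$$\mathrm{TV}(\nu_xP^{2\kappa+K},\pi)\le T_K(\nu_x,\pi)\le C\epsilon+o(1).$$
Choose $\epsilon$ small. The distance to $\pi$ is nonincreasing in time, so $t_{\rm mix}\le C\log n$.

*Step 5: the lower bound.* Run two branches from a uniform root $x_0$ for $t=\lfloor c\log n\rfloor$ steps. By Lemma 4(c), with probability $1-o(1)$ their final overlap is at least $(2\alpha^2/\pi)^t-Cn^{-1/3}$. This is positive if $c$ is small.

If $P^t(x_0,\cdot)$ and $P^t(-x_0,\cdot)$ had common mass $\eta$, then $P^t(x_0,\cdot)$ would contain a symmetric part of mass $\eta$. The overlap would be nonpositive with probability at least $\eta^2/2$. Hence w.h.p. the two laws are at distance $1-o(1)$, and $t_{\rm mix}>t$. $\square$

***Proof of Theorem 2:***

*Step 1: no agent is frozen.* We show that for every $\epsilon>0$ there is $M$ such that w.h.p.
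$$\max_j\pi\{|J_jx|>M\}\le\epsilon. \tag{22}$$
By Theorem 1, it suffices to prove this for $\mu_\tau$ in place of $\pi$, where $\tau=\lceil C_\epsilon\log n\rceil$.

Take $r=\lceil3\log n\rceil$ independent paths of length $\tau$. By Lemma 4(b), outside an event of probability $e^{-n^{1/5}}$ their endpoints have $p_v\le n^{1/8}$, and every row of $G$ has norm at most $n^{1/4}$. Then $|J_jx_v-g_{v,j}|\le1$. The fields are independent, so for $M>1$,
$$\mathbb E\,\big(\mu_\tau\{|J_jx|>M\}\big)^r\le\big(2\Phi(1-M)\big)^r+e^{-n^{1/5}}.$$
Markov's inequality and a union bound over $j$ give (22).

*Step 2: excitation.* Let $v=(v',v_0)$ be a unit vector, $x\sim\pi$ and $z=(x^T\ 1)^T$. If $|v_0|\ge1/2$, symmetry gives $|v^Tz|\ge1/2$ with probability at least $1/2$.

Otherwise, let $x^-$ be the state preceding $x$ in the stationary chain. By (22), with probability at least $1/2$ the indices $j$ with $|J_jx^-|\le M$ carry half of $|v'|^2$. Given $x^-$, these entries of $x$ are independent, with variances bounded below. Condition also on the other entries. The Paley–Zygmund inequality then gives $|v^Tz|\ge c$ with probability at least $c$.

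Apply (22) again with a much smaller $\epsilon$, and then Theorem 1. We obtain $\tau=O(\log n)$ such that, for all $i$ and $v$ and from every initial state,
$$\Pr\{|v^Tz_\tau|\ge c|v|,\ |J_ix_\tau|\le C\}\ge c. \tag{23}$$

*Step 3: the recursion.* W.h.p. every $\theta^{(i)}$ lies in the projection ball. Put $\xi_t=\theta_t^{(i)}-\theta^{(i)}$ and $V_t=\mathbb E|\xi_t|^2$, so that $|\xi_t|\le2b$ for $t\ge2$. Since $\phi$ is increasing and $\phi'$ is bounded below on compact sets,
$$V_{t+1}\le V_t-\frac{ca}t\,\mathbb E\big\{\mathbb I[|J_ix_t|\le C]\,\big((\xi_t^Tz_t)^2\wedge1\big)\big\}+\frac{Ca^2n}{t^2}.$$
For $t\ge2\tau$, (5) gives $|\xi_t-\xi_{t-\tau}|\le Ca\sqrt n\,\tau/t$. Replace $\xi_t$ by $\xi_{t-\tau}$ in the expectation, apply (23) conditionally at time $t-\tau$, and replace it back. This shows that the expectation is at least $c_bV_t-C_{a,b}\,n^2\tau^2/t^2$. For large $a$, therefore,
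$$V_{t+1}\le\Big(1-\frac3t\Big)V_t+C_{a,b}\Big(\frac n{t^2}+\frac{n^2\tau^2}{t^3}\Big).$$
Induction from $t=2\tau$ gives $V_t\le C_{a,b}(n/t+n^2\tau^2/t^2)$. The theorem follows for $t\ge n\log^2n$. $\square$
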